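\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\CP}{{\mathbb C}{\bf P}}
\newcommand{\Z}{\mathbb Z}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Question}
\title{Root clustering beyond locally closed regions:\\ topology of $D$-strata via exchanges of roots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A semialgebraic set $\Omega\subseteq\CP^1$ divides the complex polynomials into $D$-strata, according to the numbers $k,l,m$ of roots in $\Omega$, in $\overline\Omega\setminus\Omega$ and outside $\overline\Omega$. For locally closed $\Omega$, G.~Violet showed that a stratum is a product of three symmetric products, and deduced its homotopy type. We remove the hypothesis on $\Omega$. Up to homotopy, every stratum is obtained from that product by attaching an explicit family of handles, and in the locally closed case this family is empty.

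If $\Omega$ is connected and not locally closed, a stratum with $m=0$ has a $k$-connected map to an explicit union of products of tori, odd spheres and projective spaces. Under further conditions, which hold for all bounded convex sets that are not locally closed, the stratum is homotopy equivalent to a bouquet of a skeleton of a torus and $k$-spheres, which we count. Finally, the largest total Betti number of a stratum of degree $n$ is polynomially bounded if $\Omega$ is locally closed, and is $n^{(1+o(1))n}$ for every other semialgebraic $\Omega$.
\end{abstract}

\tableofcontents

\section{Introduction}

Root clustering asks how the roots of a polynomial are placed with respect to a prescribed region $\Omega$. The left half-plane and the unit disc give the stability criteria of linear control theory, and other requirements on a system lead to other regions.

Let $\Omega\subseteq\CP^1$ be semialgebraic, and put $\Omega_{ss}=\overline\Omega\setminus\Omega$ and $\Omega_{un}=\CP^1\setminus\overline\Omega$. Roots in $\Omega$, $\Omega_{ss}$, $\Omega_{un}$ are called stable, semistable and unstable. A non-zero complex polynomial of degree at most $n$, taken up to a scalar, is the same as a multiset of $n$ points of $\CP^1$. The {\it $D$-stratum} $(k,l,m)_\Omega\subseteq\CP^{n}$, where $n=k+l+m$, consists of the polynomials with $k$ stable, $l$ semistable and $m$ unstable roots. Multiplication of polynomials is a continuous bijection onto this stratum from the product of symmetric products
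$$\Pi(k,l,m)=\Omega^{(k)}\times\Omega_{ss}^{(l)}\times\Omega_{un}^{(m)}.$$

Violet \cite{Vio} proved that this map is a homeomorphism when $\Omega$ is locally closed, that is, open in its closure. The main theorem of \cite{Vio} (Theorems 1 and 8 there) follows from this: for such $\Omega\ne\varnothing,\CP^1$, each component of a stratum is homotopy equivalent to a product of skeleta of tori.

The hypothesis excludes some natural regions. The sequence $z^n$ converges exactly when $z$ lies in
$$\Omega_{\rm conv}=\{|z|<1\}\cup\{1\},$$
and this set is not locally closed. Here a semistable root can arrive at $1$ at the same moment as a stable root reaches another point of the circle. The two roots exchange their roles, and the polynomial never leaves its stratum. The product $\Pi(k,l,m)$ contains no such path.

We encode successive exchanges by labelled words, called {\it relays} (Definition \ref{relay}). A relay has a length $w$, a width $j$, and a number $d\le j$ of odd labels. The relays that matter are the {\it reduced} ones, which are singled out by a condition on descents.

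\begin{theorem}\label{A}
Let $\Omega$ be any semialgebraic set. Up to homotopy equivalence, $(k,l,m)_\Omega$ is obtained from $\Pi(k,l,m)$ by attaching one handle
$$\Pi(k-w,l-j,m)\times D^{w+d}$$
for each reduced relay with $w\le k$ and $j\le l$. Reduced relays exist if and only if $\Omega$ is not locally closed.
\end{theorem}

This is Theorem \ref{handles} below. The unstable roots always split off as a direct factor, so it is enough to study $m=0$. For connected $\Omega$ the effect of the handles can be computed. Write $T^b_k$ for the $k$-skeleton of the $b$-dimensional torus. Let $L$ be the link of $\Omega_{ss}$ in $\Omega$, a finite union of points, arcs and circles defined in Section 4.

\begin{theorem}\label{B}
Let $\Omega$ be semialgebraic, connected and not locally closed, with first Betti number $b$.
\begin{enumerate}
\item The stratum $(k,l,0)_\Omega$ has a $k$-connected map to an explicit union $M_l$ of products of tori, odd spheres and complex projective spaces.
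\item If neither $\Omega_{ss}$ nor $L$ contains a circle, the stratum is homotopy equivalent to the $k$-skeleton of a CW model of $M_l$ with an explicit number of cells in each dimension. This determines its integral homology.
\item If, in addition, $\Omega\hookrightarrow\overline\Omega$ is a homotopy equivalence, the stratum is homotopy equivalent to the bouquet of $T^b_k$ and an explicit number of $k$-spheres.
\end{enumerate}
\end{theorem}

The full statements are Theorems \ref{connected} and \ref{bouquet}. Part 3 covers all bounded convex semialgebraic sets that are not locally closed. For $\Omega_{\rm conv}$, the stratum $(k,1,m)$ is homotopy equivalent to a bouquet of $\frac23(2^k-(-1)^k)$ spheres of dimension $k$, although $\Pi(k,1,m)$ is contractible.

Our last result (Theorem \ref{growth}) shows that the product description fails for every $\Omega$ outside Violet's class, and measures the failure.

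\begin{theorem}\label{C}
Let $\Omega$ be semialgebraic, and let $\mathsf b(n)$ be the largest total Betti number of a $D$-stratum of degree $n$. If $\Omega$ is locally closed, $\mathsf b(n)$ is bounded by a polynomial in $n$. Otherwise $\mathsf b(n)=n^{(1+o(1))n}$.
\end{theorem}

The polynomial bound follows from \cite{Vio}; the second statement is the new one. We do not obtain a closed formula for all Betti numbers when $\Omega$ is neither locally closed nor as in part 2 of Theorem \ref{B}.

Section 2 discusses earlier work, and Section 3 collects facts on symmetric products. In Section 4 a stratum is retracted onto a space of labelled intervals that cover $[0,1)$ exactly $l$ times. Sections 5, 6 and 7 prove Theorems \ref{A}, \ref{B} and \ref{C} respectively.

\section{Historical review}

Algebraic criteria for clustering in general regions go back to R.E.~Kalman \cite{Kal} and to S.~Gutman and E.~Jury \cite{GJ}. The set of stable polynomials was studied as a topological space by A.~Fam and J.~Meditch \cite{FM}. Symmetric products were brought into the subject by B.~Aguirre-Hern\'andez, J.L.~Cisneros-Molina and M.-E.~Fr\'ias-Armenta \cite{ACF}. A recent semialgebraic treatment of polynomials with all roots in one region is \cite{ACK}.

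The work closest to ours is \cite{Vio}, from which we take the problem and the terminology. It defines $D$-strata for all semialgebraic $\Omega$, and finds their homotopy types and Betti numbers in the locally closed case. We know of no earlier description of their homotopy types without that assumption.

On the topological side, H.R.~Morton \cite{Mor} described the symmetric products of a circle. B.W.~Ong \cite{Ong} treated bouquets of circles, using A.~Hattori's theorem on generic arrangements \cite{Hatt}, and S.~Kallel and P.~Salvatore \cite{KS} treated two-dimensional complexes. Arrangements of subspaces of divisors containing given points were studied in \cite{BGZ}. Stabilisation by adding a base point, which we use in Section 6, comes from A.~Dold and R.~Thom \cite{DT}.

Several devices in our proofs also have precedents. Points of an order complex are viewed as step functions, as in \cite{Dri}. The standard presentations of Section 5 adapt the use of distinguished double coset representatives in T.K.~Petersen's two-sided Coxeter complex \cite{Pet}; see also \cite{KaS}. The subsequent cancellation is in the spirit of shellings and discrete Morse theory. Reduced relays resemble the pairs of permutations without common rises of \cite{CSV}. The simplest case of Example \ref{surface} has the homotopy types of the higher-dimensional dunce hats of \cite{AMS}.

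\section{Prerequisites: filtered symmetric products}

Points of the symmetric product $Y^{(n)}$ are written as divisors $z_1+\dots+z_n$, and are always counted with multiplicity. If $Y$ has a base point, adding it embeds $Y^{(n)}$ in $Y^{(n+1)}$, and the union of these spaces is $Y^{(\infty)}$. We put $Y^{(-1)}=\varnothing$. The skeleton $T^b_i$ consists of the points of $T^b=(S^1)^b$ with at most $i$ coordinates different from $1$. A map is {\it $k$-connected} if it is bijective on $\pi_i$ for $i<k$ and surjective on $\pi_k$.

A {\it filtered equivalence} is a homotopy equivalence in which both maps and both homotopies preserve given filtrations. For CW complexes filtered by subcomplexes, a filtration-preserving map that is a homotopy equivalence on each term is a filtered equivalence.

\begin{definition}
For a pair of compact polyhedra $(Y,A)$ with base point in $A$, let $F_l(Y,A)\subseteq Y^{(\infty)}$ be the set of divisors with at most $l$ points outside $A$.
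\end{definition}

A map of pairs cannot increase the number of points outside the subspace. Hence, up to filtered equivalence, this filtration depends only on the pointed homotopy type of the pair. For bouquets we have
\begin{equation}\label{wedge}
F_l(Y\vee Y',A\vee A')=\bigcup_{i+i'=l}F_i(Y,A)\times F_{i'}(Y',A').
\end{equation}
Filtered equivalences of the factors induce a filtered equivalence of these unions.

\begin{lemma}\label{basic}
Up to filtered equivalence, the sequence $F_0\subseteq F_1\subseteq\dots$ is
$$\begin{array}{ll}
S^1=S^1=S^1=\dots&\text{for }(S^1,S^1),\\
{*}\subset S^1=S^1=\dots&\text{for }(S^1,*),\\
\CP^0\subset\CP^1\subset\CP^2\subset\dots&\text{for }(S^2,*),\\
S^1\subset S^3\subset S^5\subset\dots&\text{for }(D^2,S^1).
\end{array}$$
\end{lemma}
\begin{proof}
Multiplication $(S^1)^{(n)}\to S^1$ is a homotopy equivalence for $n\ge1$ \cite{Mor}, which gives the first two lines. The third is the correspondence between roots and coefficients.

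The map $(D^2)^{(\infty)}\to(D^2/S^1)^{(\infty)}=\CP^\infty$ is a quasifibration, and so is its restriction $F_l\to\CP^l$; see \cite{DT} or the proof of the Dold--Thom theorem in \cite[\S4.K]{Hat}. The space $(D^2)^{(\infty)}$ is contractible. So $F_l$ is equivalent to the homotopy fibre $S^{2l+1}$ of $\CP^l\to\CP^\infty$. All maps $S^{2l-1}\to F_l$ are null-homotopic. By homotopy extension, each equivalence $S^{2l+1}\to F_l$ can therefore be chosen to extend the previous one.
\end{proof}

In particular, (\ref{wedge}) gives the filtered form of Ong's theorem \cite{Ong,KS}. If $Y$ is homotopy equivalent to a bouquet of $b$ circles, there is a filtered equivalence
\begin{equation}\label{ong}
(Y^{(0)}\subseteq Y^{(1)}\subseteq\dots)\simeq(T^b_0\subseteq T^b_1\subseteq\dots).
\end{equation}

\section{Stability theories and intervals}

Fix a semialgebraic set $\Omega\subseteq\CP^1$, and abbreviate $Z=\overline\Omega$ and $S=\Omega_{ss}$.

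\begin{lemma}\label{split}
Addition of divisors is a homeomorphism $(k,l,0)_\Omega\times\Omega_{un}^{(m)}\to(k,l,m)_\Omega$.
\end{lemma}
\begin{proof}
It is a continuous bijection. Suppose that $D_i+E_i\to D+E$, where the first summands lie in $Z^{(k+l)}$ and the second in $\Omega_{un}^{(m)}$. Any limit point $(D',E')$ of $(D_i,E_i)$ in the compact space $Z^{(k+l)}\times(\CP^1)^{(m)}$ satisfies $D'+E'=D+E$. Since $D'$ is supported in $Z$ and has the degree of $D$, we get $D'=D$ and $E'=E$.
\end{proof}

Put $B=\overline S\setminus S=\Omega\cap\overline S$ and $U=\Omega\setminus B$. Passing from a non-empty semialgebraic set $Y$ to $\overline Y\setminus Y$ lowers the dimension \cite[2.8.13]{BCR}. Thus $\dim S\le1$ and $B$ is finite. The set $\Omega$ is locally closed exactly when $B=\varnothing$.

Fix a triangulation of $\CP^1$ in which $B$, $S$ and $U$ are unions of open simplices \cite[9.2.1]{BCR}. Let $P=P_B\sqcup P_S\sqcup P_U$ be the face poset of the simplices in $Z$. Barycentric subdivision identifies $Z$ with the order complex $|P|$. A point $z$ is then a convex combination of a chain in $P$, and it lies in the open simplex that is the largest element of its support.

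The sets $B$ and $B\cup S$ are closed. So in any chain the elements of $P_B$ come first, then those of $P_S$, then those of $P_U$. Write
\begin{equation}\label{coord}
z=\alpha\,z_B+(\beta-\alpha)\,z_S+(1-\beta)\,z_U,\qquad 0\le\alpha\le\beta\le1.
\end{equation}
Here $z_B\in|P_B|$, $z_S\in|P_S|$ and $z_U\in|P_U|$ are determined whenever their coefficients are non-zero. The functions $\alpha(z)$ and $\beta(z)$ are continuous on $Z$.

\begin{definition}
The {\it interval} of $z$ is $I(z)=[\alpha(z),\beta(z))$. The point $z$ is {\it active} if $I(z)\ne\varnothing$. Put
$$\Omega_0=\{\alpha=\beta\},\qquad S_0=\{\alpha=0,\ \beta=1\},\qquad L=\{\alpha=0,\ \beta=\tfrac12\}.$$
We call $L$ the {\it link} of $S$ in $\Omega$. A {\it branch} is a chain $v<e$, and a {\it corner} is a chain $v<e<f$, where $v\in P_B$, $e\in P_S$ and $f\in P_U$.
\end{definition}

In a branch or a corner, $v$ is a vertex, $e$ an edge and $f$ a triangle. Each point of $B$ belongs to a branch. Each branch extends to a corner, because $S\subseteq\overline\Omega$. Hence branches and corners exist exactly when $\Omega$ is not locally closed.

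Extend $\beta-\alpha$ to the subdivided sphere as the sum of the barycentric coordinates at $P_S$. Its level set at $\frac12$ is a closed $1$-manifold, and $L$ is a compact subpolyhedron of it. So the components of $L$ are points, closed arcs and circles.

Cut each circle into a point and an open arc. The resulting points, closed arcs and open arcs are the {\it pieces} of $L$, and the open arcs are called {\it odd}. Parametrise each arc by $y\in[0,1]$, where for an open arc both $y=0$ and $y=1$ give the cut point. On a one-point piece put $y=0$.

By (\ref{coord}), an active point outside $S_0$ is specified by its interval together with the following data, which can be chosen freely:
$$\begin{array}{ll}
0=\alpha<\beta<1:&\text{the point $\frac12(z_S+z_U)\in L$, that is, a piece and a parameter $y$};\\
0<\alpha<\beta<1:&\text{a corner};\\
0<\alpha<\beta=1:&\text{a branch}.
\end{array}$$
We call this piece, corner or branch the {\it label} of the point.

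For a divisor $D=\sum z_i$ on $Z$ and $t\in[0,1)$, put $N_D(t)=\#\{i: t\in I(z_i)\}$. A point lies in $S$ exactly when its interval contains all $t$ close to $1$. Thus $(k,l,0)_\Omega$ is defined by the condition $N_D(t)=l$ for $t$ close to $1$. From now on we fix $l$ and put
$$X_k=\{D\in Z^{(k+l)}: N_D(t)=l\text{ for all }t\in[0,1)\}.$$

\begin{proposition}\label{model}
The space $X_k$ is a deformation retract of $(k,l,0)_\Omega$. In particular, taking $k+l=1$, the sets $\Omega_0$ and $S_0$ are deformation retracts of $\Omega$ and $S$.
\end{proposition}
\begin{proof}
For $z\in|P|$ let $\gamma_z\colon[0,1)\to P$ be the weakly increasing right-continuous step function whose level sets have the barycentric coordinates of $z$ as lengths. Then $I(z)=\gamma_z^{-1}(P_S)$.

For $D$ in the stratum, the set $G=\{t:N_D(t)=l\}$ contains an interval $(1-\varepsilon,1)$. For $\tau\in[0,1]$ let $\mu_\tau$ be the probability measure on $[0,1)$ with density proportional to $1$ on $G$ and to $1-\tau$ off $G$. Move each root $z$ of $D$ to
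$$z_\tau=\sum_{x\in P}\mu_\tau(\gamma_z^{-1}(x))\,x .$$
The sets $G$ and $\gamma_z^{-1}(x)$ vary continuously in measure with the roots, so this homotopy is continuous. The support of $z_\tau$ lies in that of $z$ and contains its largest element. Hence each root stays in its open simplex, and the divisor stays in the stratum. Points of $X_k$ do not move.

Let $M$ be the distribution function of $\mu_1$. At $\tau=1$ the interval $[\alpha,\beta)$ of a root has become $[M(\alpha),M(\beta))$. All but finitely many points of $[0,1)$ have the form $M(t)$ with $t$ interior to $G$. For such $t$, the new interval contains $M(t)$ if and only if the old one contains $t$. So the new counting function equals $l$ outside a finite set, and by right-continuity everywhere.
\end{proof}

\section{Topology of a $D$-stratum}

In a divisor from $X_k$, whenever an interval ends inside $(0,1)$, another one begins. The next definition records the order of these events: at the $i$-th event, root number $a_i$ is replaced by root number $j+i$.

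Fix a total order on the pieces. Fix also a total order on the branches and corners together, in which all branches come first.

\begin{definition}\label{relay}
A {\it relay} $\rho$ of {\it width} $j\ge1$ and {\it length} $w\ge j$ consists of
\begin{enumerate}
\item a word $a_1\dots a_w$ of distinct positive integers that contains $1,\dots,j$ and satisfies $a_i<j+i$ for all $i$;
\item labels $\lambda_1,\dots,\lambda_{j+w}$, where $\lambda_1\le\dots\le\lambda_j$ are pieces, and for $r>j$ the label $\lambda_r$ is a corner if $r$ occurs in the word and a branch otherwise.
\end{enumerate}
Let $d$ be the number of $r\le j$ with $\lambda_r$ odd. Put $p_r=i$ if $a_i=r$, and $p_r=\infty$ if $r$ does not occur in the word.

An index $r<j+w$, $r\ne j$, is {\it ordered} if $\lambda_r<\lambda_{r+1}$, or if $\lambda_r=\lambda_{r+1}$ and $p_r\ge p_{r+1}$. A position $i<w$ is {\it free} if $a_i>a_{i+1}$ and the index $j+i$ is ordered. The relay is {\it reduced} if
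\begin{itemize}
\item[(R1)] no position is free;
\item[(R2)] an index $r<j$ with $\lambda_r=\lambda_{r+1}$ is ordered exactly when $\lambda_r$ is not odd.
\end{itemize}
\end{definition}

\begin{example}\label{plain}
Suppose that there is one piece, which is a point, one branch and one corner. Then a relay is determined by its width and its word, and $r$ is ordered if and only if $p_r\ge p_{r+1}$. The reduced relays of width $2$ and length at most $4$ are $213$, $2134$, $2135$ and $2314$.
\end{example}

For a relay $\rho$, let $Q_\rho$ be the set of tuples $(t_1,\dots,t_w,y_1,\dots,y_j)$ with entries in $[0,1]$ such that
$$t_1\le\dots\le t_w,\qquad y_r=0\text{ if $\lambda_r$ is a point},\qquad y_r\le y_{r+1}\text{ if }\lambda_r=\lambda_{r+1}.$$
It is a product of simplices: one for the times $t_i$, and one for each arc among the labels.

A point of $Q_\rho$ defines points $z_1,\dots,z_{j+w}\in Z$ by formula (\ref{coord}). For $z_r$ we use the label $\lambda_r$, the parameter $y_r$ if $r\le j$, and
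$$\alpha_r=0\ \ (r\le j),\qquad\alpha_{j+i}=t_i,\qquad\beta_r=t_{p_r},\qquad\text{where }t_\infty=1 .$$
We have $\alpha_r\le\beta_r$, because $p_{j+i}>i$. The intervals of these points cover $[0,1)$ exactly $j$ times. So for $w\le k$ and $j\le l$ there is a continuous map
$$\Phi_\rho\colon\Omega_0^{(k-w)}\times S_0^{(l-j)}\times Q_\rho\to X_k,\qquad(E,E',t,y)\mapsto E+E'+\sum_r z_r .$$

A {\it presentation} of $D\in X_k$ is a relay $\rho$ together with a point of $\Phi_\rho^{-1}(D)$. It is {\it standard} if
\begin{itemize}
\item[(S1)] all $z_r$ are active;
\item[(S2)] $0<y_r<1$ whenever $\lambda_r$ is odd;
\item[(S3)] $t_i=t_{i+1}$ only if $i$ is free, and $(\lambda_r,y_r)=(\lambda_{r+1},y_{r+1})$ with $r<j$ only if $r$ is ordered.
\end{itemize}
Condition (S1) implies $t_1>0$ and $t_w<1$, since $\beta_{a_1}=t_1$ and $\alpha_{j+w}=t_w$.

We call $\Omega_0^{(k)}\times S_0^{(l)}\subseteq X_k$ the {\it base}. The {\it height} of a relay is the tuple
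$$\bigl(w,\ d,\ \mathrm{inv}(\lambda_{j+1}\dots\lambda_{j+w}),\ -\mathrm{inv}(a_1\dots a_w)\bigr),$$
where inv counts inversions. Heights are compared lexicographically.

\begin{lemma}\label{standard}
Every $D\in X_k$ outside the base has exactly one standard presentation. Its height is smaller than that of any non-standard presentation of $D$. Points of the base have no standard presentation.
\end{lemma}
\begin{proof}
{\it Existence.} Let $D$ have $l-j$ roots in $S_0$, and consider its other active roots. There is at least one, so $j\ge1$, and exactly $j$ of them have $\alpha=0$. Since $N_D$ has no jumps, their left ends in $(0,1)$ and their right ends in $(0,1)$ form the same multiset $t_1\le\dots\le t_w$. Thus $D$ has $l+w$ active roots in all, and $k-w$ roots in $\Omega_0$.

Number the $j+w$ roots under consideration so that the key $(\alpha,\text{label},y,-\beta)$ increases weakly in the lexicographic order; omit $y$ when $\alpha>0$. Let $a_1\dots a_w$ list the numbers of those with $\beta<1$ by increasing $\beta$, and by decreasing number when $\beta$ is the same.

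Root $a_i$ has $\alpha<t_i$, while the roots numbered $j+i$ or higher have $\alpha\ge t_i$. Therefore $a_i<j+i$, and we have a presentation satisfying (S1) and (S2). If the keys of roots $r$ and $r+1$ agree except possibly in the last entry, then $\beta_r\ge\beta_{r+1}$, and the listing rule gives $p_r\ge p_{r+1}$. Together with the two sorting rules this gives (S3).

{\it Uniqueness.} In a standard presentation the $z_r$ are exactly the active roots outside $S_0$. In particular, $D$ is not in the base. By (S2), the $\lambda_r$ are the labels of these roots. By (S3), the numbering and the word obey the two rules above. Roots with equal keys coincide, so these rules determine the presentation.

{\it Height.} Take a non-standard presentation. If (S1) fails, then $D$ has fewer than $l+w$ active roots, so its standard presentation is shorter. If (S1) holds and (S2) fails, the standard presentation has the same $w$ and smaller $d$. If only (S3) fails, one of the following moves is available.
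\begin{enumerate}
\item If $t_i=t_{i+1}$ and $a_i<a_{i+1}$, interchange these two letters.
\item Suppose that $r$ is not ordered, and that either $r=j+i$ with $t_i=t_{i+1}$, or $r<j$ with $(\lambda_r,y_r)=(\lambda_{r+1},y_{r+1})$. Interchange the numbers of $z_r$ and $z_{r+1}$, both in the word and in the list of labels.
\end{enumerate}
Each move gives a presentation of $D$ that satisfies (S1) and (S2), with the same $w$ and $d$. The inequalities $a_i<j+i$ hold for the same reason as above.

The first move keeps the labels and adds an inversion to the word. If $\lambda_r>\lambda_{r+1}$, the second move removes an inversion of the labels. Otherwise $\lambda_r=\lambda_{r+1}$ and $p_r<p_{r+1}<\infty$, so it keeps the labels and adds an inversion to the word. Every move thus lowers the height, and after finitely many moves the presentation is standard.
\end{proof}

Call $\rho$ {\it admissible} if every index $r<j$ for which $\lambda_r=\lambda_{r+1}$ is a point is ordered. Reduced relays are admissible, and only admissible relays occur in standard presentations. For admissible $\rho$, let $\partial'Q_\rho$ be the union of the following facets of $Q_\rho$:
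\begin{itemize}
\item $t_1=0$, $t_w=1$, and $t_i=t_{i+1}$ for each position $i$ that is not free;
\item $y_r=y_{r+1}$, where $\lambda_r=\lambda_{r+1}$ is an arc and $r$ is not ordered;
\item for each open arc among the labels, the facet where its first parameter is $0$ and the facet where its last parameter is $1$.
\end{itemize}

\begin{lemma}\label{facets}
Let $\rho$ be admissible.
\begin{enumerate}
\item A presentation with relay $\rho$ is standard if and only if $(t,y)\notin\partial'Q_\rho$.
\item If $\rho$ is reduced, $(Q_\rho,\partial'Q_\rho)$ is homeomorphic to the product of $(D^{w+d},\partial D^{w+d})$ and a convex polytope. Otherwise $\partial'Q_\rho$ is a deformation retract of $Q_\rho$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Each listed facet violates one of (S1)--(S3). Off these facets, (S2) and (S3) hold and $0<t_1\le t_w<1$. An inactive $z_r$ would then have $r=j+i$, a finite $p=p_r>i$, and $t_i=\dots=t_p$. The positions $i,\dots,p-1$ would be free, so $a_i>a_p=j+i$. This contradicts $a_i<j+i$, and (S1) follows.

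2. The pair is a product of pairs, each consisting of a simplex and a union of some of its facets. The two extreme facets are always included for the time simplex and for open arcs, and never for closed arcs. Hence $\rho$ is reduced exactly when all facets are included for the time simplex and the open arcs, and none for the closed arcs. This proves the first claim.

If $\rho$ is not reduced, some factor has a non-empty proper set of its facets included. Their union is a deformation retract of that simplex. It follows that $\partial'Q_\rho$ is a contractible subcomplex of $Q_\rho$, and hence a deformation retract.
\end{proof}

\begin{theorem}[Handle decomposition of a $D$-stratum]\label{handles}
Let $\Omega$ be any semialgebraic set. Then $(k,l,m)_\Omega$ is homotopy equivalent to a space obtained from $\Pi(k,l,m)$ by attaching, in order of height, one copy of
$$\Pi(k-w,l-j,m)\times D^{w+d}\quad\text{along}\quad\Pi(k-w,l-j,m)\times\partial D^{w+d}$$
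for each reduced relay with $w\le k$ and $j\le l$. Reduced relays exist if and only if $\Omega$ is not locally closed.
\end{theorem}
\begin{proof}
List the admissible relays with $w\le k$ and $j\le l$ by increasing height, breaking ties arbitrarily. Start from the base and add the images of the maps $\Phi_\rho$ one at a time. By Lemma \ref{standard} this exhausts $X_k$.

By Lemmas \ref{standard} and \ref{facets}, $\Phi_\rho$ sends the part of its domain over $\partial'Q_\rho$ into the previous stage, and sends the rest injectively to the complement of that stage. All these spaces are compact Hausdorff. So each step is the attachment of the pair
\begin{equation}\label{attach}
\Omega_0^{(k-w)}\times S_0^{(l-j)}\times(Q_\rho,\partial'Q_\rho).
\end{equation}
If $\rho$ is not reduced, the new stage deformation retracts to the previous one. If $\rho$ is reduced, the last factor may be replaced by $(D^{w+d},\partial D^{w+d})$. Now multiply by $\Omega_{un}^{(m)}$, and apply Proposition \ref{model} and Lemma \ref{split}.

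The last label of a relay is a branch, so there are no relays if $\Omega$ is locally closed. Otherwise branches and pieces exist, and any relay of length $1$ is reduced.
\end{proof}

\section{Connected stability regions}

In this section $\Omega$ is connected and not locally closed. The compact polyhedron $\Omega_0$ is then connected and planar, so it is homotopy equivalent to a bouquet of $b=b_1(\Omega)$ circles.

Fix a corner $v<e<f$, and let $\Delta\subseteq|P|$ be the triangle it spans. A point of $\Delta$ is determined by its coordinates $\alpha\le\beta$, and we denote it by $\langle\alpha,\beta\rangle$. Take $v=\langle1,1\rangle\in\Omega_0$ as the base point. Adding $v$ embeds $X_k$ in $X_{k+1}$; let $X_\infty\subseteq Z^{(\infty)}$ be the union. We first find the homotopy type of $X_\infty$, and then compare $X_k$ with it.

\begin{proposition}\label{limit}
Put $Y_k=\{D\in Z^{(k+l)}:N_D\le l\}$ and $Y_\infty=\bigcup_kY_k$. Both inclusions
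$$X_\infty\subseteq Y_\infty\supseteq F_l(Z,\Omega_0)$$
are weak homotopy equivalences.
\end{proposition}
\begin{proof}
For the first inclusion we fill the gaps of a divisor with extra roots in $\Delta$. Let $D\in Y_k$ and $n=k+l$. Sort the two coordinates of its roots separately:
$$\alpha_{(1)}\le\dots\le\alpha_{(n)},\qquad\beta_{(1)}\le\dots\le\beta_{(n)}.$$
Then $N_D(t)$ is the number of $\alpha_{(i)}\le t$ minus the number of $\beta_{(i)}\le t$. Extend the sequences by $\beta_{(i)}=0$ for $i\le0$ and $\alpha_{(i)}=1$ for $i>n$. We have $\beta_{(i)}\le\alpha_{(i+l)}$, since otherwise $N_D(\alpha_{(i+l)})\ge l+1$. So the divisor
$$D^*=\sum_{i=1-l}^{n}\langle\beta_{(i)},\alpha_{(i+l)}\rangle$$
is defined, and it depends continuously on $D$. Counting ends gives $N_{D^*}=l-N_D$, so $D+D^*\in X_\infty$.

Contract $\Delta$ to $v$ by first increasing $\alpha$ up to $\beta$, and then moving along the edge $\alpha=\beta$. Intervals only shrink during this contraction. Apply it to the summand $D^*$ of $D+D^*$. This gives a homotopy in $Y_\infty$ from $D\mapsto D+D^*$ to the inclusion of $Y_k$. If $D\in X_k$, all intervals of $D^*$ are empty, so the homotopy stays in $X_\infty$. Every compact subset of $Y_\infty$ lies in some $Y_k$. Hence every map $(D^i,\partial D^i)\to(Y_\infty,X_\infty)$ can be deformed, as a map of pairs, into $X_\infty$.

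For the second inclusion we shrink the short intervals to nothing. For $z\in Z$ and $\tau\in[0,1]$ put
$$\sigma=\beta-\alpha,\qquad c=\min\{1+\tau,\ 1/(1-\sigma)\},$$
where $1/0=\infty$. Multiply the coordinates of $z$ at $P_B\cup P_U$ by $c$, and rescale those at $P_S$ so that the total is $1$. The coordinates at $P_S$ do not increase, so this homotopy is continuous also at $\sigma=0$. It fixes $\Omega_0$ and only shrinks intervals. It therefore preserves $Y_\infty$ and $F_l(Z,\Omega_0)$.

At $\tau=1$ a root remains active only if $\sigma>\frac12$, and then its original interval contains $\frac12$. A divisor in $Y_\infty$ has at most $l$ such roots. So the homotopy carries $Y_\infty$ into $F_l(Z,\Omega_0)$.
\end{proof}

\begin{definition}
Let $h$ and $q$ be the ranks of $H_2(\overline\Omega,\Omega)$ and $H_1(\overline\Omega,\Omega)$. If $\overline\Omega\ne\CP^1$, put
$$M_l=T^{b-h}\times\bigcup_{i_0+\dots+i_h=l}T^q_{i_0}\times S^{2i_1+1}\times\dots\times S^{2i_h+1}.$$
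If $\overline\Omega=\CP^1$, put
$$M_l=\bigcup_{i_0+\dots+i_b=l}\CP^{i_0}\times S^{2i_1+1}\times\dots\times S^{2i_b+1}.$$
The unions are taken in $T^q\times(S^\infty)^h$ and in $\CP^\infty\times(S^\infty)^b$ respectively.
\end{definition}

\begin{lemma}\label{planar}
The space $F_l(Z,\Omega_0)$ is homotopy equivalent to $M_l$.
\end{lemma}
\begin{proof}
Replace $\Omega_0\subseteq Z$ by regular neighbourhoods $R\subseteq\operatorname{int}R'$ in the sphere. Both are connected surfaces. The complement of $R$ consists of $b+1$ discs, and the complement of $R'$ consists of smaller discs inside them.

If a large disc contains $c\ge1$ small ones, its part in $R'$ deformation retracts to its boundary circle with $c-1$ arcs attached. If it contains none, it is a $2$-cell attached to $R$. So, up to homotopy, $Z$ arises from $R$ by attaching $q$ arcs and filling $h$ boundary circles. The surface $R$ is equivalent to a bouquet of loops representing any $b$ of its boundary circles.

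If $Z\ne\CP^1$, some boundary circle is not filled, and we choose the other $b$. Then $(Z,\Omega_0)$ is equivalent to a bouquet of $b-h$ pairs $(S^1,S^1)$, $h$ pairs $(D^2,S^1)$ and $q$ pairs $(S^1,*)$. If $Z=\CP^1$, then $q=0$, and filling $b$ of the circles gives a contractible space. So the pair is equivalent to a bouquet of $b$ pairs $(D^2,S^1)$ and one pair $(S^2,*)$. In both cases apply (\ref{wedge}) and Lemma \ref{basic}.
\end{proof}

We say that $\Omega$ {\it has no border circles} if neither $S$ nor $L$ contains a circle. In that case let $s$ be the number of components of $S$, and put
$$C_l(x)=\binom{s+l-1}{l}+\sum_{\rho}\binom{s+l-j-1}{l-j}x^{w},$$
where $\rho$ runs over the reduced relays of width $j\le l$, and $w$ is the length of $\rho$.

\begin{proposition}\label{cells}
There are finite CW complexes $K_0\subseteq K_1\subseteq\dots$ and compatible homotopy equivalences $X_k\to K_k$, such that the cells of $K_k\setminus K_{k-1}$ have dimensions between $k$ and $k+l$. Here $K_{-1}=\varnothing$. If $\Omega$ has no border circles, these cells can all be taken of dimension $k$, and their number is the coefficient of $x^k$ in $(1+x)^bC_l(x)$.
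\end{proposition}
\begin{proof}
Regard the base as belonging to a reduced relay with $w=j=d=0$. A divisor of $X_k$ lies in $X_{k-1}$ exactly when its inactive part contains $v$. So, by (\ref{attach}), $X_k$ is obtained from $X_{k-1}$ by attaching, in order of height, the pairs
$$(\Omega_0^{(k-w)},\Omega_0^{(k-w-1)})\times S_0^{(l-j)}\times(Q_\rho,\partial'Q_\rho).$$
Only reduced relays change the homotopy type.

By (\ref{ong}), the first factor is equivalent to a pair with $\binom b{k-w}$ relative cells, all of dimension $k-w$. The second factor is a polyhedron of dimension at most $l-j$. For reduced $\rho$, the third is equivalent to a single relative cell of dimension $w+d$, where $0\le d\le j$. The product cells thus have dimensions between $k$ and $k+l$. The gluing lemma for homotopy equivalences now constructs $K_k$ and $X_k\to K_k$ by induction on $k$.

If there are no border circles, then $d=0$ and $S_0$ is a forest. So $S_0^{(l-j)}$ is equivalent to a set of $\binom{s+l-j-1}{l-j}$ points, which gives the count.
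\end{proof}

\begin{theorem}[Strata of a connected region]\label{connected}
Let $\Omega$ be semialgebraic, connected and not locally closed.
\begin{enumerate}
\item The stratum $(k,l,0)_\Omega$ has a $k$-connected map to $M_l$, and it is homotopy equivalent to a complex of dimension at most $k+l$.
\item If $\Omega$ has no border circles, there is a CW complex $K\simeq M_l$ whose $k$-skeleton is homotopy equivalent to $(k,l,0)_\Omega$ for every $k$. The numbers $\kappa_i$ of its $i$-cells satisfy $\sum_i\kappa_ix^i=(1+x)^bC_l(x)$.
\end{enumerate}
In case 2, the integral homology of the stratum is that of $M_l$ in degrees below $k$, and it vanishes in degrees above $k$. In degree $k$ it is free of rank
$$\kappa_k+\sum_{i<k}(-1)^{k-i}\bigl(\kappa_i-b_i(M_l)\bigr).$$
\end{theorem}
\begin{proof}
Put $K=\bigcup_kK_k$. By Propositions \ref{limit} and \ref{cells} and Lemma \ref{planar}, $K\simeq M_l$. The stratum is equivalent to $K_k$, and all cells of $K\setminus K_k$ have dimension greater than $k$. This proves part 1. In case 2, $K_k$ is the $k$-skeleton of $K$. Its top homology group is free, and the Euler characteristic gives the rank.
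\end{proof}

\begin{theorem}[Skeleta of tori and spheres]\label{bouquet}
Let $\Omega$ be semialgebraic, connected and not locally closed. Suppose that it has no border circles and that $\Omega\hookrightarrow\overline\Omega$ is a homotopy equivalence. Then
$$(k,l,m)_\Omega\simeq\Bigl(T^b_k\vee\bigvee_{\nu_k}S^k\Bigr)\times\Omega_{un}^{(m)},\qquad\text{where}\quad\sum_{k\ge0}\nu_kx^k=(1+x)^{b-1}\bigl(C_l(x)-1\bigr).$$
\end{theorem}
\begin{proof}
By Lemma \ref{split} we may take $m=0$. Choose a component $S'$ of the forest $S_0$, and put $A_k=\Omega_0^{(k)}\times (S')^{(l)}$. This is a component of the base of $X_k$. In the proof of Proposition \ref{cells}, attach it first at every stage, using (\ref{ong}). Then $K$ contains the torus $T^b$ as a subcomplex, and $A_k$ is mapped to $T^b_k$ by a homotopy equivalence.

By hypothesis there is a deformation retraction $r\colon Z\to\Omega_0$. It induces a homotopy equivalence $F_l(Z,\Omega_0)\to\Omega_0^{(\infty)}$. On $A_\infty=\bigcup_kA_k$ this map is $(E,E')\mapsto E+r(E')$. It is homotopic to the projection, because $S'$ is contractible and $\Omega_0$ is connected. Thus $A_\infty\to F_l(Z,\Omega_0)$ is an equivalence. By Proposition \ref{limit}, so are $A_\infty\to X_\infty$ and $T^b\to K$.

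Let $n_k$ be the number of $k$-cells of $K$ outside $T^b$. Then $\sum n_kx^k=(1+x)^b(C_l(x)-1)$, so $\nu_k=n_k-n_{k-1}+\dots\pm n_0$. This settles $k=0$ and $k=1$, since $K_0$ is a finite set and $K_1$ is a connected graph.

Let $k\ge2$ and pass to universal covers. The cellular chain complex of $(\widetilde K,\widetilde T^b)$ is an acyclic complex of free $\Z[\Z^b]$-modules of ranks $n_0,n_1,\dots$. So the homology of $(\widetilde K_k,\widetilde T^b_k)$ is concentrated in degree $k$, where it is a finitely generated projective module of rank $\nu_k$. By Swan's extension of the Quillen--Suslin theorem \cite{Swa}, every finitely generated projective $\Z[\Z^b]$-module is free.

Both $\widetilde K_k$ and $\widetilde T^b_k$ are $k$-skeleta of contractible complexes, so they are $(k-1)$-connected. Hence $\pi_k(K_k)=H_k(\widetilde K_k)$ maps onto $H_k(\widetilde K_k,\widetilde T^b_k)$. Lifting a basis gives a map $T^b_k\vee\bigvee_{\nu_k}S^k\to K_k$. It is an isomorphism on $\pi_1$ and, by the five lemma, on the homology of the universal covers. By Whitehead's theorem it is a homotopy equivalence.
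\end{proof}

\begin{example}\label{surface}
Let $Z$ be a compact connected semialgebraic surface in $\CP^1$ with $b+1$ boundary circles. Let $\Omega$ be a semialgebraic set with $\operatorname{int}Z\subseteq\Omega\subseteq Z$ that meets every boundary circle and is not locally closed. Every bounded convex semialgebraic set that is not locally closed is of this kind, with $b=0$.

The set $S$ consists of $s$ points and arcs in $\partial Z$. Let $g\ge1$ be the number of open ends of these arcs. Each open end gives one branch and one corner. The frontier in $Z$ of the regular neighbourhood $\{\beta-\alpha\ge\frac12\}$ of $S_0$ consists of $s$ arcs, and $L$ is obtained from it by removing $g$ end segments. So $L$ has $s$ contractible components. A collar shows that $\Omega\hookrightarrow Z$ is a homotopy equivalence. Thus Theorem \ref{bouquet} applies, and $\nu_k$ depends only on $k,l,b,s,g$.

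For $l=1$ the only word of length $w$ is $12\dots w$. It has $sg^w$ labellings, all reduced, so $C_1(x)=s/(1-gx)$. For $\Omega_{\rm conv}$ we have $b=0$, $s=1$ and $g=2$, which gives $\nu_k=\frac23(2^k-(-1)^k)$. For an open disc together with a half-open boundary arc we have $s=g=1$. Then $(k,1,0)_\Omega$ is equivalent to $S^k$ for odd $k$, and is contractible for even $k$.
\end{example}

\section{Locally closed stability theories}

We return to an arbitrary semialgebraic $\Omega$, and show that the Betti numbers of its strata detect whether it is locally closed.

\begin{proposition}\label{lower}
If $\Omega$ is not locally closed, $l\ge2$ and $k\ge3l$, then
$$b_k\bigl((k,l,0)_\Omega\bigr)\ge\bigl(l!/2^{l-1}\bigr)^{\lfloor k/l\rfloor-3}.$$
\end{proposition}
\begin{proof}
Choose a corner, with triangle $\Delta$. The retraction $Z\to\Delta$, $z\mapsto\langle\alpha(z),\beta(z)\rangle$, preserves intervals. So $X_k^\Delta=X_k\cap\Delta^{(k+l)}$ is a retract of $X_k$.

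Our analysis of $X_k$ in Section 5, in Propositions \ref{limit} and \ref{cells}, and in Theorem \ref{bouquet} applies unchanged with the chain $v<e<f$ in place of $P$. Then $\Omega_0$ is an edge of $\Delta$, the sets $S_0$ and $L$ are points, and the relays are those of Example \ref{plain}. Let $c_k$ be the number of reduced ones with length $k$ and width at most $l$. We obtain $X_k^\Delta\simeq\bigvee_{\nu_k}S^k$, with $\nu_k+\nu_{k-1}=c_k$ for $k\ge1$. Hence $\nu_k\ge c_k-c_{k-1}$ for $k\ge2$.

A reduced word of length $w\ge2$ cannot end with a descent. Indeed, if $a_{w-1}>a_w$, then neither $j+w-1$ nor $j+w$ occurs in it, so position $w-1$ is free. Appending the letter $j+w$ to a reduced word creates no descent, and among $p_1,\dots,p_{j+w}$ it changes only the last. So the longer word is again reduced. It follows that $c_k-c_{k-1}$ is at least the number of reduced words of length $k$ and width $l$ whose last letter is not $l+k-1$. We now construct many such words.

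Let $\Sigma$ be the set of permutations $\sigma$ of $\{1,\dots,l\}$ such that $\sigma$ has descents only at odd positions and $\sigma^{-1}$ only at even positions. Let $G_{\rm odd}$ and $G_{\rm even}$ be the groups generated by the transpositions $(i,i+1)$ with $i$ odd and $i$ even. A double coset $G_{\rm odd}\,\sigma\,G_{\rm even}$ has at most $2^{l-1}$ elements, and an element of it with the fewest inversions lies in $\Sigma$. So $|\Sigma|\ge l!/2^{l-1}$.

Put $R=\lfloor k/l\rfloor$. Let $\sigma_0$ reverse the order, let $\sigma_1$ and $\sigma_{R-1}$ be the identity, and choose $\sigma_2,\dots,\sigma_{R-2}\in\Sigma$ freely. Define
$$a_{ul+i}=ul+\sigma_u(i)\quad(0\le u<R,\ 1\le i\le l),\qquad a_i=i\quad(Rl<i\le k).$$
This is a relay of width $l$. It satisfies (R2), and its last letter is $k\ne l+k-1$.

Its descents are the positions $ul+i$ where $u\le R-2$ and $i$ is a descent of $\sigma_u$. We have $p_{(u+1)l+i}=(u+1)l+\sigma_{u+1}^{-1}(i)$. So such a position is free only if $i$ is also a descent of $\sigma_{u+1}^{-1}$. For $u=0$ this is excluded by the choice of $\sigma_1$, and for $u\ge1$ by parity. We have found $|\Sigma|^{R-3}$ reduced words of the required kind.
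\end{proof}

\begin{theorem}[Growth of Betti numbers]\label{growth}
Let $\Omega$ be semialgebraic, and let $\mathsf b(n)$ be the maximum of the total Betti number of $(k,l,m)_\Omega$ over $k+l+m=n$. If $\Omega$ is locally closed, $\mathsf b(n)$ is bounded by a polynomial in $n$. Otherwise
$$\lim_{n\to\infty}\frac{\log\mathsf b(n)}{n\log n}=1 .$$
In particular, $(k,l,m)_\Omega\simeq\Pi(k,l,m)$ for all $k,l,m$ if and only if $\Omega$ is locally closed.
\end{theorem}
\begin{proof}
Each of $\Omega$, $\Omega_{ss}$, $\Omega_{un}$ has the homotopy type of a finite complex. By Macdonald's formula \cite{Mac}, if a finite complex $Y$ has total Betti number $c$, then that of $Y^{(n)}$ is at most $(n+1)^c$. So the total Betti numbers of the spaces $\Pi(k,l,m)$ with $k+l+m\le n$ are bounded by a polynomial in $n$. By Theorem \ref{handles}, this settles the locally closed case.

In a relay of width $j$, each letter has $j$ possible values once the previous letters are known. There are finitely many labels. Hence the number of relays with $j+w\le n$ is at most $n^ne^{O(n)}$, and Theorem \ref{handles} gives $\log\mathsf b(n)\le n\log n+O(n)$.

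If $\Omega$ is not locally closed, apply Proposition \ref{lower} with $l=\lfloor n/\log n\rfloor$ and $k=n-l$. Since $\log(l!/2^{l-1})\ge l(\log l-2)$, for large $n$ we get
$$\log\mathsf b(n)\ge(k-4l)(\log l-2)=(1-o(1))\,n\log n .$$
The last assertion follows from these estimates and Theorem \ref{handles}.
\end{proof}

Theorem \ref{handles} lists the handles for every $\Omega$, but their boundary maps have been analysed only in the setting of Section 6.

\begin{problem}
Suppose that $\Omega$ is not locally closed, and is disconnected or has border circles. Is there a closed formula for all Betti numbers of its $D$-strata? Can their integral homology have torsion?
\end{problem}

\end{document}
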